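# Between Monoculture and Specialization: Characterizing the Market Structures of the Heterogeneous Data Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Competing machine learning (ML) providers often serve the same heterogeneous data sources. In the Heterogeneous Data Game of Xu, Wang and Li, two kinds of large-market equilibria are known: all providers train on the pooled data, or each specializes in one source. We ask which other market structures can be equilibria. Under logit choice, every equilibrium model minimizes a weighted loss, so an equilibrium defines a distribution of training weights. We prove that a distribution is a large-market limit of equilibria if and only if its mean equals the vector of source weights. In fact, a single game in dimension $D$ can have strict pure equilibria within distance $O(1/D)$ of all such distributions at once. This rate is optimal, and the conclusion fails without covariate shift.

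## 1 Introduction

A provider serving several hospitals must decide how much weight to give each hospital's data. When many providers compete, these decisions determine the structure of the market. It may consist of interchangeable generalists, narrow specialists, or many intermediate types.

Xu, Wang and Li (2025) model this competition as the *Heterogeneous Data Game* (HD-Game). When sources choose very noisily, they find a homogeneous pure Nash equilibrium (PNE), in which everyone trains on the pooled data. When sources choose almost perfectly and providers are numerous, they find a heterogeneous PNE, in which everyone nearly specializes in one source. They also give a numerical example in which a two-group equilibrium coexists with the homogeneous one. Their experiments suggest that coexistence becomes unlikely in large markets.

This paper studies the inverse question: **which market structures can competition sustain at all?**

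### 1.1 Overview of the Problem

There are $K$ sources with weights $w$, and $N$ providers who choose models in $\mathbb R^D$. Sources differ in their ground-truth parameters (concept shift) and covariance matrices (covariate shift). In a PNE, provider $n$ minimizes a weighted loss with *training weights* $q_n$. We call the empirical distribution of the $q_n$ the *market structure*.

The homogeneous PNE gives the point mass $\delta_w$, and complete specialization gives $\sum_kw_k\delta_{e_k}$. Both have mean $w$. We call any distribution with mean $w$ a *segmentation*. The two known structures are the least and the most dispersed segmentations.

### 1.2 Overview of the Results

| | Proportional covariances | Arbitrary covariances |
|---|---|---|
| Mean training weight in a PNE | $w+O(1/N)$ (Prop. 5.1) | $w+O(1/N)$ (Prop. 5.1) |
| Best accuracy with which one large game realizes all segmentations | Bounded away from zero (Cor. 5.4) | $\Theta(1/D)$ (Thm. 5.2, Cor. 5.4) |
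| Largest number of distinct models | $O_K(1)$ (Thm. 5.3) | $\Theta_K(\min\{N,D^{K-1}\})$ (Thms. 5.3, 5.5) |

**Large markets.** The mean condition is the only restriction that survives as markets grow. Our main result is a folk theorem: approximations of all segmentations can coexist as strict equilibria of one game. This holds for every weight vector and temperature, already with two sources.

**Dimension and covariate shift.** We bound the number of models in a PNE independently of $N$ and the temperature. The bound shows that the folk theorem needs covariate shift and uses the optimal order of dimension.

**Markets of any size.** With at least three sources and three providers, every provider can offer a different model. Dimension $O_K(N^{1/(K-1)})$ suffices.

## 2 Related Works

**Competition in machine learning.** The closest work is Xu et al. (2025), from which we take the game and the formula for training weights. When sources always choose the best model, they show that sufficiently large markets specialize completely. Frongillo et al. (2026) obtain such specialization in general position-optimization games. Hron et al. (2022) and Wei et al. (2026) show that pure equilibria may fail to exist in related softmax games. Jagadeesan et al. (2023) study the formation of genres in mixed equilibria. Agglomeration under strong logit noise goes back to de Palma et al. (1985). These works analyze the equilibria of given games, while we characterize the outcomes attainable over the whole class.

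**Segmentations and entropy.** The mean condition is Bayes plausibility (Kamenica and Gentzkow, 2011), and our terminology follows Bergemann et al. (2015). There a designer chooses the distribution. Here it must be sustained by finitely many competitors. The link between logit choice and entropy is familiar from rational inattention (Matějka and McKay, 2015). Our approximation of entropy is a classical multipoint Padé construction. Fawzi et al. (2019) use Gaussian quadrature similarly for the logarithm.

**Gaussian mixtures.** Our equilibrium equations resemble those for critical points of Gaussian mixtures, with additional negative terms reflecting each provider's market power. We use the ridgeline parametrization of Ray and Lindsay (2005). Ray and Ren (2012) showed that two Gaussians with unequal covariances can have $D+1$ modes, which anticipates the role of covariate shift here. Améndola et al. (2019) and Nguyen (2026) count critical points by the method of Khovanskii (1991), which we adapt. The use of Ax's theorem to exclude curves of solutions is due to Wang (2026), with extensions by Okuno (2026) and Améndola and Rodriguez (2026). Local maxima alone do not give equilibria: we must also exclude distant deviations and place an integer number of providers at each model.

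## 3 Heterogeneous Data Game (HD-Game)

### 3.1 Notations

Let $\Delta_K$ be the probability simplex, with vertices $e_1,\dots,e_K$, and let $H(q)=-\sum_kq_k\log q_k$. Distributions on $\Delta_K$ are compared in the Wasserstein distance $W_1$ for the $\ell^1$ norm. The set of segmentations of $w$ is
$$\mathcal S(w)=\Big\{\mu:\int q\,d\mu(q)=w\Big\}.$$

### 3.2 Game Setup

**Heterogeneous data.** There are $K\ge2$ sources. Source $k$ has weight $w_k>0$, with $\sum_kw_k=1$, and loss
$$\ell_k(\theta)=(\theta-\theta_k)^\top\Sigma_k(\theta-\theta_k),\qquad\Sigma_k\succ0.$$

**Model providers.** Each of $N\ge2$ providers chooses $\hat\theta_n\in\mathbb R^D$. At temperature $t>0$, shares and utilities are
$$p_{n,k}=\frac{e^{-\ell_k(\hat\theta_n)/t}}{S_k},\qquad S_k=\sum_me^{-\ell_k(\hat\theta_m)/t},\qquad u_n=\sum_kw_kp_{n,k}.$$
Scaling the $\Sigma_k$ absorbs $t$, so we set $t=1$ in all formulas. Adding a constant to a loss changes nothing. Hence any $K$ strictly convex quadratics define a game.

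**Definition 3.1 (Regular PNE).** A profile is a PNE if every strategy is a best response. It is *regular* if each best response is unique, each player's own Hessian is negative definite, and the joint first-order conditions have an invertible Jacobian.

## 4 Basic Properties and Assumptions

Let $\bar\theta(q)=(\sum_kq_k\Sigma_k)^{-1}\sum_kq_k\Sigma_k\theta_k$, the minimizer of $\sum_kq_k\ell_k$.

**Proposition 4.1 (Xu et al., 2025).** Best responses exist. If $\hat\theta_n$ is a best response, then $\hat\theta_n=\bar\theta(q_n)$, where
$$q_{n,k}=\frac{w_kp_{n,k}(1-p_{n,k})}{\sum_jw_jp_{n,j}(1-p_{n,j})}.\tag{1}$$

The market structure of a PNE is $\frac1N\sum_n\delta_{q_n}$. We write $\mathcal E(\Gamma)$ for the set of market structures of all PNEs of a game $\Gamma$.

**Proposition 4.2.** Fix a profile, and put
$$p_k(\theta)=e^{-\ell_k(\theta)}/S_k,\qquad\Phi(\theta)=\sum_kw_k\big(p_k(\theta)-\tfrac12p_k(\theta)^2\big).$$
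With $p_k=p_{n,k}$ and $p_k'=p_k(\theta)$, the gain of provider $n$ from moving to $\theta$ is
$$\Phi(\theta)-\Phi(\hat\theta_n)-\sum_kw_k(p_k'-p_k)^2\,\frac{1-p_k-p_k'}{2(1-p_k+p_k')}.\tag{2}$$

*Remark.* When shares are small, all providers face the same objective $\Phi$ together with a quadratic penalty for moving. This penalty will absorb our rounding errors.

**Proposition 4.3.** A regular PNE persists under sufficiently small $C^2$ perturbations of the payoffs on a compact set whose interior contains the equilibrium and all best responses. In particular, it persists under small changes of $(w_k,\theta_k,\Sigma_k)$.

**Assumption 4.1 (Xu et al., 2025).** The map $\bar\theta$ is injective on $\Delta_K$.

All games that we construct satisfy this assumption. Our impossibility results do not need it.

## 5 Pure Nash Equilibria Analysis

### 5.1 A Necessary Condition

**Proposition 5.1.** In every PNE,
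$$\Big\|\frac1N\sum_nq_n-w\Big\|_1\le\frac8{N\min_kw_k}.$$

### 5.2 A Folk Theorem for Large Markets

**Theorem 5.2.** Fix any weights $w$ and any temperature. There is a constant $C(w)$ with the following property. For every $D\ge4K^2$ and $N\ge N_0(w,D)$, there is one game with these parameters, having diagonal covariances and satisfying Assumption 4.1, in which:

1. Every $\mu\in\mathcal S(w)$ is within $C(w)/D$ of the market structure of a regular PNE.
2. The homogeneous profile $(\bar\theta(w),\dots,\bar\theta(w))$ is a regular PNE.

*Remark.* Monoculture, nearly complete specialization and approximations of everything between them therefore coexist in arbitrarily large markets. By Prop. 4.3, this happens on an open set of games.

The proof also treats prescribed menus. Given any finite set of interior training weights, a fixed dimension suffices to realize all segmentations supported on that set, simultaneously and with error $O(1/N)$ (Prop. A.3).

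### 5.3 The Role of Dimension and Covariate Shift

**Theorem 5.3.** There is a constant $C_K$, depending only on $K$, such that every PNE has at most $C_KD^{K-1}$ distinct models. If the covariance matrices are proportional, it has at most $C_K$.

**Corollary 5.4.** Fix $w$. There are $c,C>0$ such that, for every $D\ge4K^2$ and all sufficiently large $N$,
$$\frac cD\le\inf_\Gamma d_{\mathrm{Haus}}\big(\mathcal E(\Gamma),\mathcal S(w)\big)\le\frac CD.$$
The infimum is over games with weights $w$, dimension $D$ and $N$ providers that have a PNE. For games with proportional covariances, the distance is at least $c$ for all $D$ and $N$.

In particular, a distribution is a limit of equilibrium market structures of games with weights $w$ and $N\to\infty$ if and only if its mean is $w$.

*Remark.* Both covariate shift and choice noise are needed. The corollary shows this for covariate shift, and the specialization theorem of Xu et al. shows it for noise.

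### 5.4 Markets of Any Size

**Theorem 5.5.** Let $N\ge3$ and $d=\lfloor D/(K-1)\rfloor\ge1$. Some game satisfying Assumption 4.1 has a regular PNE with at least $\min\{N-1,(d+1)^{K-1}\}$ distinct models. If $K\ge3$, then $N-1$ can be replaced by $N$.

*Remark.* For example, eleven sources in dimension ten can support 1,024 providers, no two offering the same model. This construction uses one dominant source. Each feature acts as an entry cost that some providers pay and others decline.

## 6 Conclusions

In large HD-Games, equilibrium constrains the average training weight and, over the class of all games, nothing else. Sharper predictions require assumptions on the data, such as low dimension or absence of covariate shift.

Our games are designed and depend on $N$, so the results do not say that such multiplicity is typical. We have not estimated $N_0(w,D)$. Whether it can be polynomial in $D$ remains open.

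## Impact Statement

These theoretical results show that the same data and choice behavior can support both very uniform and very diverse markets. Policies aimed at model diversity may therefore need to address equilibrium selection.

## A Omitted Proofs

**Additional notations.** Let $W=\operatorname{diag}(w)$ and $\langle u,v\rangle_w=u^\top W^{-1}v$, with norm $\|\cdot\|_w$. Fix $\eta>0$ so small that the $4K-3$ points
$$Q_0=\{w\}\cup\{w\pm\eta(e_k-e_K),\ w\pm\sqrt2\,\eta(e_k-e_K):k<K\}$$
are interior to $\Delta_K$. We use two properties of this set.

- **(Q1)** Finite sums of vectors from $Q_0-w$ are dense in $\{v:\sum_kv_k=0\}$, because $\mathbb Z+\sqrt2\,\mathbb Z$ is dense in $\mathbb R$.
- **(Q2)** The convex hull of $Q_0$ is a neighborhood of $w$ in $\Delta_K$. So a distribution with mean within $\varepsilon$ of $w$ becomes a segmentation after mixing in a suitable distribution on $Q_0$ with weight $O_w(\varepsilon)$. This moves it by $O_w(\varepsilon)$ in $W_1$.

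### A.1 Proofs of Props. 4.1–4.3

The utility $u_n$ is positive and tends to zero as $|\hat\theta_n|\to\infty$, so it has a maximizer. Its gradient is $-\sum_kw_kp_{n,k}(1-p_{n,k})\nabla\ell_k(\hat\theta_n)$, which gives Prop. 4.1.

For Prop. 4.2, a share $p$ becomes $p'/(1+\Delta)$, where $\Delta=p'-p$. The change is
$$\frac{\Delta(1-p)}{1+\Delta}=\Delta\Big(1-p-\frac\Delta2\Big)-\Delta^2\frac{1-p-p'}{2(1+\Delta)}.$$
Summing with weights $w_k$ gives (2).

For Prop. 4.3, the invertible Jacobian gives a nearby nondegenerate solution of the perturbed first-order conditions. Each payoff remains strictly concave on a fixed ball about the player's strategy. Outside that ball, uniqueness and compactness give a positive payoff gap, which survives the perturbation. For nearby HD-Games, best responses are uniformly bounded by Prop. 4.1. ∎

### A.2 Proof of Prop. 5.1

Provider $n$ can copy provider $m$, so
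$$u_n\ge\sum_kw_k\frac{p_{m,k}}{1-p_{n,k}+p_{m,k}}\ge\frac{u_m}{1+\max_kp_{m,k}}.$$
Choose $n$ with $u_n\le1/N$. Then $u_m\le2/N$ for every $m$, so every share is at most $\varepsilon=2/(N\min_kw_k)$. Applying the inequality again gives $u_m\le(1+\varepsilon)/N$.

The claim is trivial if $\varepsilon\ge1/2$. Otherwise (1) gives
$$q_{m,k}\ge\frac{(1-\varepsilon)w_kp_{m,k}}{u_m}\ge(1-2\varepsilon)Nw_kp_{m,k}.$$
Thus the mean of the $q_m$ is coordinatewise at least $(1-2\varepsilon)w$. Its $\ell^1$ distance from $w$ is therefore at most $4\varepsilon$. ∎

### A.3 Proof of Thm. 5.2

We first build losses for which a provider without market power is indifferent among a prescribed grid of training weights. We then add a small concept shift that preserves this indifference at order $1/N$. Finally, we allocate providers so that the penalty in (2) exceeds all remaining errors.

#### A.3.1 Quadratic losses that imitate entropy

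Let $h(\rho)=(1+\rho)\log(1+\rho)-\rho\log\rho$.

**Lemma A.1.** Given distinct $\rho_0,\dots,\rho_d>0$ with $d\ge1$, there are $c_i,\lambda_i>0$ and $\alpha,\beta\in\mathbb R$ such that
$$\sum_{i=1}^dc_i\frac\rho{\rho+\lambda_i}=h(\rho)+E(\rho)+\alpha+\beta\rho\qquad(\rho>0),$$
where $E$ is $\prod_j(\rho-\rho_j)^2$ times a positive continuous function.

*Proof.* Put $\omega(\rho)=\prod_j(\rho-\rho_j)^2$ and $d\nu=\min(\lambda,1)\,d\lambda/\omega(-\lambda)$ on $(0,\infty)$. This measure has finite moments up to order $2d$. Let $\lambda_i,\nu_i$ be its Gauss nodes and weights (Lemma B.1), and let $\pi(\lambda)=\prod_i(\lambda-\lambda_i)$.

The expression $(1-\pi(\lambda)^2/\pi(-\rho)^2)/(\rho+\lambda)$ is a polynomial in $\lambda$ of degree $2d-1$. Applying the quadrature rule to it gives
$$E(\rho):=\omega(\rho)\Big(\int\frac{d\nu}{\rho+\lambda}-\sum_i\frac{\nu_i}{\rho+\lambda_i}\Big)=\frac{\omega(\rho)}{\pi(-\rho)^2}\int\frac{\pi(\lambda)^2}{\rho+\lambda}\,d\nu.$$
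So $E$ has the required form, and $E(\rho)=O(\rho)$ as $\rho\to\infty$.

Direct integration shows that $h(\rho)=\int_0^\infty\frac\rho{\rho+\lambda}\min(1,1/\lambda)\,d\lambda$. Hence
$$h(\rho)+\omega(\rho)\int\frac{d\nu}{\rho+\lambda}=\int\frac{\rho\,\omega(-\lambda)+\lambda\,\omega(\rho)}{\lambda(\rho+\lambda)}\,d\nu.$$
The numerator vanishes at $\rho=-\lambda$. The integrand is therefore a polynomial in $\rho$ of bounded degree, and so is the integral.

Set $c_i=\nu_i\omega(-\lambda_i)/\lambda_i>0$. Comparing residues at $-\lambda_i$ shows that $h+E-\sum_ic_i\rho/(\rho+\lambda_i)$ is a polynomial. It is $O(\rho)$, so it is affine. ∎

For interior $q\in\Delta_K$ and $2\le k\le K$, let $a_k=q_1+\dots+q_{k-1}$ and $\rho_k(q)=q_k/a_k$. These ratios are smooth coordinates on the interior of $\Delta_K$. A *grid of order $d$* is a set
$$\mathcal G=\{q:\rho_k(q)\in T_k\text{ for all }k\},$$
where each $T_k$ consists of $d+1$ positive numbers.

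**Lemma A.2.** Let $\mathcal G$ be a grid of order $d$. There are functions $L_1,\dots,L_K$ on $\mathbb R^{(K-1)d}$, each a nonnegative combination of terms $x_i^2$ and $(1-x_i)^2$, and constants $\gamma_k$, with the following properties. Put $b_k=e^{\gamma_k-L_k}$ and $F=\sum_kb_k$. Then $F\le1$, with equality exactly at points $x^g$ indexed by $g\in\mathcal G$. Moreover, $b(x^g)=g$ and $\nabla^2F(x^g)\prec0$.

*Proof.* Apply Lemma A.1 to each $T_k$, obtaining $c_{ki},\lambda_{ki},E_k$. Define
$$L_j(x)=\sum_{k>j}\sum_{i=1}^dc_{ki}x_{ki}^2+\sum_{i=1}^d\frac{c_{ji}}{\lambda_{ji}}(1-x_{ji})^2,$$
omitting the last sum when $j=1$. For interior $q$, the function $\sum_jq_jL_j$ is minimized at $\bar x_{ki}(q)=\rho_k/(\rho_k+\lambda_{ki})$. Its minimum is $\sum_{k,i}a_kc_{ki}\rho_k/(\rho_k+\lambda_{ki})$.

The chain rule for entropy reads $H(q)=\sum_ka_kh(\rho_k)$. So the minimum equals $H(q)+\sum_ka_kE_k(\rho_k)$ plus a linear function of $q$, which we write as $\sum_j\gamma_jq_j$. Completing squares gives
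$$H(q)+\sum_jq_j\log b_j(x)=-\sum_ka_kE_k(\rho_k)-\sum_{k,i}c_{ki}\Big(a_k+\frac{q_k}{\lambda_{ki}}\Big)\big(x_{ki}-\bar x_{ki}(q)\big)^2.\tag{3}$$

By Gibbs' inequality, the left side is at most $\log F(x)$, with equality exactly when $q=b(x)/F(x)$. This choice of $q$ shows that $F\le1$, and that $F(x)=1$ forces $x=x^g:=\bar x(g)$ for some $g\in\mathcal G$. Conversely, taking $(q,x)=(g,x^g)$ gives $F(x^g)=1$ and $b(x^g)=g$.

For $x$ near $x^g$, the point $q=b(x)/F(x)$ is near $g$. Since $\bar x$ is locally Lipschitz, (3) gives
$$\log F(x)\le-c|q-g|^2-c|x-\bar x(q)|^2\le-c'|x-x^g|^2$$
for some $c,c'>0$. Hence the Hessian is negative definite. ∎

#### A.3.2 From indifference to exact equilibria

**Proposition A.3.** Let $\mathcal G\supseteq Q_0$ be a grid of order $d$, and let $D\ge(K-1)d+K$. For every large $N$, there is a game $\Gamma_N$ in dimension $D$, with weights $w$ and diagonal covariances, that satisfies Assumption 4.1 and has the following properties:

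1. Every segmentation supported on $\mathcal G$ is within $O(1/N)$ of the market structure of a regular PNE.
2. The homogeneous profile is a regular PNE.

All constants and thresholds depend only on $w,\mathcal G,D$.

*Proof.* **Step 1: The game.** Write $\theta=(x,y)$ with $x\in\mathbb R^{(K-1)d}$, so that $y$ has at least $K$ coordinates. The game $\Gamma_N$ has losses
$$\ell_k(\theta)=L_k(x)+\tau^4|x|^2+\Big|y-\frac{\tau e_k}{\sqrt{2w_k}}\Big|^2,\qquad\tau=N^{-1/2}.$$
These are strictly convex and diagonal. The model $\bar\theta(q)$ has $y_k=\tau q_k/\sqrt{2w_k}$, so Assumption 4.1 holds. For large $N$, every $\bar\theta(q)$, and hence every best response, lies in $[0,1]^D$.

Treating $\tau\in\mathbb R$ and $s\in(0,\infty)^K$ as free parameters, define
$$b_k^\tau(\theta)=b_k(x)\exp\Big(-\tau^4|x|^2-|y|^2+\tau\sqrt{2/w_k}\;y_k\Big),$$
$$G(\theta;\tau,s)=\sum_kw_k\Big(\frac{b_k^\tau(\theta)}{s_k}-\frac{\tau^2}2\,\frac{b_k^\tau(\theta)^2}{s_k^2}\Big).$$
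The function $b_k^\tau$ is a constant multiple of $e^{-\ell_k}$. So if $\tau=N^{-1/2}$ and $s=\frac1N\sum_nb^\tau(\hat\theta_n)$, then $p_k=b_k^\tau/(Ns_k)$ and $G=N\Phi$.

**Step 2: Candidate models.** We have $G(\theta;0,w)=F(x)e^{-|y|^2}$. Its global maxima are the nondegenerate points $(x^g,0)$.

Let $\delta$ be the least $\|\cdot\|_w$ distance between two grid points. Choose small disjoint balls $U_g$ centered at $(x^g,0)$ on which $\|b^0(\theta)-g\|_w\le\delta/20$ and the Hessian of $G(\cdot;0,w)$ is uniformly negative definite. For $(\tau,s)$ near $(0,w)$, the function $G$ remains strictly concave on $U_g$. By the implicit function theorem, it has an interior maximizer $\theta^g(\tau,s)$ there, smooth in $(\tau,s)$. Put
$$B_g(\tau,s)=b^\tau(\theta^g),\qquad v_g(\tau,s)=G(\theta^g;\tau,s).$$
Both are even in $\tau$, by the symmetry $(\tau,y)\mapsto(-\tau,-y)$.

First let $s=w$. Evenness gives $B_g=g+O(\tau^2)$. The first-order condition in $y$ then gives $y=\tau\sum_kg_ke_k/\sqrt{2w_k}+O(\tau^3)$. Consequently,
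$$\frac{b_k^\tau(\theta^g)}{b_k(x)}=1+\tau^2\Big(\frac{g_k}{w_k}-\frac12\|g\|_w^2\Big)+O(\tau^4).$$
The first-order condition in $x$ is $\sum_k(1-\tau^2b_k^\tau/w_k)\nabla_xb_k^\tau=0$. The terms $\tau^2g_k/w_k$ cancel in it, leaving
$$\big(1-\tfrac12\tau^2\|g\|_w^2\big)\nabla F(x)=O(\tau^4).$$
Hence $x=x^g+O(\tau^4)$, and
$$B_g(\tau,w)=g+\tau^2\xi_g+O(\tau^4),\qquad\xi_{g,k}=g_k\Big(\frac{g_k}{w_k}-\frac12\|g\|_w^2\Big).$$
Since $\sum_k\xi_{g,k}=\frac12\|g\|_w^2$, we obtain
$$v_g(\tau,w)=\sum_kB_{g,k}-\tfrac12\tau^2\|B_g\|_w^2=1+O(\tau^4).$$
This cancellation is the purpose of the coordinates $y$.

Next, differentiate in $s$ at $(0,w)$, and let $J_g$ be the Jacobian of $b$ at $x^g$. The envelope theorem gives $\nabla_sv_g=-W^{-1}g$. Differentiating the first-order condition gives $\partial_sB_g=-A_g$, where
$$A_g=-J_g\,\nabla^2F(x^g)^{-1}J_g^\top W^{-1}.$$
This operator is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_w$. Also $A_gw=0$, because $J_g^\top\mathbf 1=\nabla F(x^g)=0$.

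Now set $\tau=N^{-1/2}$ and $s=w+\zeta/N$ with $\zeta$ bounded. By smoothness and evenness,
$$B_g=g+\frac{\xi_g-A_g\zeta}N+O(N^{-2}),\qquad v_g=1-\frac{\langle g,\zeta\rangle_w}N+O(N^{-2}).\tag{4}$$

**Step 3: Allocating providers.** Let $\mu$ be a segmentation on $\mathcal G$. Put $\xi=\sum_g\mu_g\xi_g$, $A=\sum_g\mu_gA_g$ and $\kappa=\sum_k\xi_k$. We claim that there are integers $m_g\ge0$, summing to $N$, such that
$$m_g=N\mu_g+O(1),\qquad\Big\|\sum_gm_g(g-w)+\xi-\kappa w\Big\|_w\le\frac\delta4.\tag{5}$$

Reserve $R$ providers. Allocate the others with counts $m_g^0$ satisfying $|m_g^0-(N-R)\mu_g|\le1$. The vector $\sum_gm_g^0(g-w)+\xi-\kappa w$ has coordinate sum zero. Because $\mu$ has mean $w$, this vector is bounded independently of $R$, $N$ and $\mu$.

By (Q1) and compactness, we can fix $R$ so that every such vector is canceled to within $\delta/4$ by a sum of $R$ vectors from $Q_0-w$. (Shorter sums can be padded, since $0\in Q_0-w$.) Assigning the reserved providers to the corresponding points of $Q_0$ proves (5).

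For $\mu=\delta_w$, we have $\xi=w/2=\kappa w$. In this case we simply take $m_w=N$.

**Step 4: Making the aggregate consistent.** We need $Ns=\sum_gm_gB_g(\tau,s)$. By (4) and (5), this equation has the form
$$(I+A)\zeta=\kappa w+r+O(1/N),\qquad\|r\|_w\le\delta/4,$$
where $r$ is fixed and the error is continuous in $\zeta$. The operator $(I+A)^{-1}$ fixes $w$ and has norm at most one for $\|\cdot\|_w$. For large $N$, Brouwer's theorem therefore gives an exact solution with
$$\|\zeta-\kappa w\|_w\le\delta/3.$$
Place $m_g$ providers at $\theta^g(\tau,s)$. For this profile, $G=N\Phi$.

**Step 5: Excluding deviations.** On $[0,1]^D$, all $p_k$ are $O(1/N)$. By (2), $N$ times the gain from moving from $\theta^g$ to $\theta$ equals
$$G(\theta)-v_g-\frac{1+O(1/N)}{2N}\,\|b^\tau(\theta)-B_g\|_w^2.\tag{6}$$
For large $N$, this is negative whenever $\theta\ne\theta^g$:

- If $\theta$ lies outside all the balls, compactness gives $G(\theta)\le1-c$ for a fixed $c>0$, while $v_g\to1$.
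- If $\theta\in U_g$, then $G(\theta)<v_g$ by strict concavity.
- Suppose $\theta\in U_{g'}$ with $g'\ne g$. Since $\langle g-g',w\rangle_w=0$, (4) gives
$$G(\theta)-v_g\le v_{g'}-v_g\le\frac{\delta\|g-g'\|_w}{3N}+O(N^{-2})\le\frac{\|g-g'\|_w^2}{3N}+O(N^{-2}).$$
Meanwhile $\|b^\tau(\theta)-B_g\|_w\ge0.9\|g-g'\|_w$. The penalty in (6) is thus at least $0.4\|g-g'\|_w^2/N$, which is larger.

Every provider is therefore playing its unique best response.

**Step 6: Regularity and market structure.** The penalty in (2) is nonnegative near $\theta^g$ and vanishes there. So each own Hessian is at most $\nabla^2\Phi(\theta^g)\prec0$.

The joint first-order conditions are $\nabla_\theta G(\hat\theta_n;\tau,s)=0$, with $s$ determined by the profile. Take a vector $(\dot\theta_n)$ in the kernel of their Jacobian, and let $\dot s$ be the induced change of $s$. Each provider at $\theta^g$ has $\dot\theta_n=\partial_s\theta^g\,\dot s$. Averaging gives
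$$\dot s=\sum_g\frac{m_g}N\,\partial_sB_g\,\dot s=(-A+o(1))\,\dot s.$$
Since $A$ is positive semidefinite, $\dot s=0$, and then every $\dot\theta_n=0$. The PNE is regular.

A provider at $\theta^g$ has shares $B_{g,k}/(Ns_k)$, so (1) gives it training weights $g+O(1/N)$. With (5), this proves part 1. When $m_w=N$, all shares equal $1/N$, and the common model is $\bar\theta(w)$. This proves part 2. ∎

#### A.3.3 Choosing the grid

Let $d=\lfloor(D-K)/(K-1)\rfloor\ge4K$ and $n=d-4K+4$. Then $n\ge c_KD$ for some $c_K>0$. Choose each $T_k$ of size $d+1$ so that it contains $\rho_k(Q_0)$ and the $n$ numbers $\rho$ with
$$\frac\rho{1+\rho}\in\Big\{\frac1{n+1},\dots,\frac n{n+1}\Big\}.$$

Every $q\in\Delta_K$ can be written as $q_k=\sigma_k\prod_{j>k}(1-\sigma_j)$, with $\sigma_1=1$ and $\sigma_k\in[0,1]$. In the interior, $\sigma_k=\rho_k/(1+\rho_k)$. Changing one $\sigma_k$ by $\varepsilon$ moves $q$ by at most $2\varepsilon$ in $\ell^1$. So every point of $\Delta_K$ is within $2K/n$ of the grid.

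Given $\mu\in\mathcal S(w)$, move its mass to nearest grid points and restore the mean using (Q2). The result is a segmentation on $\mathcal G$ within $O_w(1/D)$ of $\mu$. Apply Prop. A.3 with $N$ large enough that its error is at most $1/D$. ∎

### A.4 Proofs of Thm. 5.3 and Cor. 5.4

Let $\bar D=1$ if the covariances are proportional, and $\bar D=D$ otherwise. By Cramer's rule, or directly in the proportional case, $\bar\theta(q)$ is a quotient of polynomials of degree at most $\bar D$. Its denominator is positive for $q>0$.

Consider variables $(z,p)\in X=(0,\infty)^{K-1}\times(0,\infty)^K$, and put $m=2K-1$. A function has *size at most $b$* if it is a quotient of polynomials of degree at most $b\bar D$ in $z$ and $b$ in $p$, with denominator positive on $X$. Sizes at most add under sums and products, and at most double under differentiation.

A system $f_1=\dots=f_m=0$ has *type $(j,b)$* if each $f_i$ has size at most $b$, except that $j$ of them carry one additional term of the form $\log p_k$.

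**Lemma A.4.** A system of type $(j,b)$ has at most $C(K,j,b)\bar D^{K-1}$ nondegenerate solutions in $X$.

*Proof.* For $j=0$, apply Lemma B.4 to the numerators. For $j>0$, we follow Khovanskii's induction while tracking the two degrees separately.

Suppose that $f_m$ contains a logarithm, and take any $M$ nondegenerate solutions. By Sard's theorem, after subtracting small constants, zero is a regular value of both $(f_1,\dots,f_{m-1})$ and $(f_1,\dots,f_m)$. The $M$ solutions persist and lie on the smooth curve $\mathcal C=\{f_1=\dots=f_{m-1}=0\}$.

The function $\chi=\sum_i(z_i+1/z_i)+\sum_k(p_k+1/p_k)$ is proper on $X$. Choose a regular value $T$ of $\chi|_{\mathcal C}$ that exceeds its values at the $M$ solutions. Then $\mathcal C\cap\{\chi\le T\}$ is a finite union of circles and arcs. Let $M_1$ be the number of endpoints.

The Jacobian determinant $J$ of the full system is the derivative of $f_m$ along a nowhere-zero tangent field of $\mathcal C$. It therefore has opposite signs at consecutive zeros of $f_m$. So a small regular value $\varepsilon$ of $J|_{\mathcal C}$ is attained at $M_2\ge M-M_1/2$ points.

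Replacing $f_m$ by $\chi-T$, or by $J-\varepsilon$, gives a system of type $(j-1,b')$, where $b'$ depends only on $K$ and $b$. The points counted by $M_1$ and $M_2$ are nondegenerate solutions of these systems. Induction bounds both numbers, and hence $M$. ∎

*Proof of Thm. 5.3.* Fix a PNE, and with it the numbers $S_k$. For $z\in(0,\infty)^{K-1}$, define
$$R_k(z)=\ell_k(\bar\theta(z,1))+\log S_k,\qquad P_k=e^{-R_k},$$
$$\Psi(z)=\sum_{k<K}\big(w_kP_k(1-P_k)-z_kw_KP_K(1-P_K)\big)^2.$$
By Prop. 4.1, provider $n$ gives a zero $z=(q_{n,k}/q_{n,K})_{k<K}$ of $\Psi$, at which $0<P_k<1$. Distinct models give distinct zeros.

These zeros are isolated, by the argument of Wang (2026) and Okuno (2026). Otherwise Lemma B.2 gives a nonconstant analytic arc of zeros with $0<P_k<1$. Along it, $z$ is a rational function of $P$, so every $R_k$ belongs to the field $\mathbb R(P_1,\dots,P_K)$. Let $r$ be the dimension over $\mathbb Q$ of the span of the derivatives $R_k'$ along the arc.

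If $r=0$, then $P$ and $z$ are constant, a contradiction. If $r\ge1$, choose $r$ of the $R_k$ whose derivatives form a basis. Every $P_k$ is algebraic over the field generated by their exponentials. Thus $\mathbb R(P)$ has transcendence degree at most $r$, contradicting Lemma B.3.

Suppose there are $M$ distinct models. The corresponding zeros are strict local minima of $\Psi$. For small $v$, the function $\Psi(z)-v^\top z$ has a local minimum near each of them. Choosing $v$ to be a regular value of $\nabla\Psi$ gives $M$ nondegenerate solutions of $\nabla\Psi=v$.

Each $R_k$ has size at most two. Since $\nabla P_k=-P_k\nabla R_k$, each component of $\nabla\Psi$ is a function of size $O_K(1)$ evaluated at $(z,P(z))$. Adjoin the equations $\log p_k+R_k(z)=0$. Their derivative in $p$ is invertible, so the $M$ solutions remain nondegenerate. The resulting system has type $(K,O_K(1))$, and Lemma A.4 gives $M\le C_K\bar D^{K-1}$. ∎

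*Proof of Cor. 5.4.* By Prop. 5.1 and (Q2), every market structure is within $O_w(1/N)$ of $\mathcal S(w)$. Together with Thm. 5.2, this gives the upper bound and the characterization of limits.

For the lower bound, let $\mu^*\in\mathcal S(w)$ be uniform on a small ball of $\Delta_K$ centered at $w$. For a suitable $c_1(w)>0$, any $M$ balls of radius $c_1M^{-1/(K-1)}$ cover at most half its mass. Every distribution with at most $M$ atoms is therefore at distance at least $\frac12c_1M^{-1/(K-1)}$ from $\mu^*$. By Thm. 5.3, we may take $M=\lceil C_K\bar D^{K-1}\rceil$. ∎

### A.5 Proof of Thm. 5.5

In a *contest of dimension $d$*, player $n$ chooses $x_n\in\mathbb R^d$ and receives
$$\frac{a(x_n)}{\sum_ma(x_m)}-c(x_n),\qquad a(x)=e^{-\sum_i\beta_i(1-x_i)^2},\qquad c(x)=\sum_i\gamma_ix_i^2,$$
where $\beta_i,\gamma_i>0$. Projecting an outside point onto $[0,1]^d$ strictly improves the payoff. Best responses therefore exist and lie in that cube.

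**Lemma A.5.** Partition the players into groups $I_0,\dots,I_d$, where $|I_0|\ge2$ and the other groups may be empty. Some contest of dimension $d$ has a regular PNE in which players from different groups have different values of $a$.

*Proof.* We use induction on $d$. The case $d=0$ is trivial. Take such an equilibrium $(x_n^*)$ in dimension $d-1$ for the *incumbents* $I_0\cup\dots\cup I_{d-1}$, and call the members of $I_d$ *newcomers*. Let
$$S=\sum_na(x_n^*),\qquad V=\max_x\Big(\frac{a(x)}{a(x)+S}-c(x)\Big)>0.$$
Each incumbent earns strictly more than $V$, since its rivals' total attraction is less than $S$. Choose $\gamma$ strictly between $V$ and the least incumbent payoff.

Add the newcomers and a coordinate $s$ with parameters $(\beta,\gamma)$, and let $\beta\to\infty$. For incumbents, use the variable $\sigma=\sqrt\beta(1-s)$. Consider a fixed small neighborhood of the profile where incumbents have $(x,\sigma)=(x_n^*,0)$ and newcomers have $(x,s)=(0,0)$. On it, the payoffs of incumbents and newcomers converge in $C^2$ to
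$$\frac{a(x_n)e^{-\sigma_n^2}}{\sum_{m\notin I_d}a(x_m)e^{-\sigma_m^2}}-c(x_n)-\gamma\qquad\text{and}\qquad-c(x_n)-\gamma s_n^2,$$
respectively.

The central profile solves the limiting first-order conditions. Their Jacobian is block diagonal. Its blocks are the old Jacobian, the numbers $-2p_n(1-p_n)$ for the old shares $p_n\in(0,1)$, and the newcomers' negative definite Hessians. For large $\beta$, the first-order conditions therefore have a nondegenerate solution converging to this profile. Each own Hessian is negative definite on a fixed ball in the chosen variables.

It remains to exclude other best responses. Suppose that one player has another best response $(x,s)\in[0,1]^d$ along a sequence $\beta\to\infty$. Pass to a subsequence on which $x$, $s$ and $\sigma=\sqrt\beta(1-s)\in[0,\infty]$ converge.

- For an incumbent, the candidate payoff has a positive limit. If $\sigma\to\infty$, the alternative payoff has a nonpositive limit, which is impossible. So $\sigma$ stays bounded, and uniqueness in the old contest forces $(x,\sigma)\to(x_n^*,0)$.
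- For a newcomer, the candidate payoff tends to zero. If $\sigma$ stays bounded, the alternative payoff has limit at most $V-\gamma<0$. So $\sigma\to\infty$, and the limiting payoff $-c(x)-\gamma s^2$ forces $(x,s)\to(0,0)$.

In both cases, the alternative eventually lies in the ball of strict concavity, a contradiction. The solution is thus a regular PNE. Incumbents' attractions converge to their old positive values and newcomers' attractions tend to zero, so the groups remain separated. ∎

*Proof of Thm. 5.5.* Give each provider a label in $\{0,\dots,d\}^{K-1}$ so that, in every coordinate, at least two providers have the value zero. Repeating the zero label once allows $\min\{N-1,(d+1)^{K-1}\}$ distinct labels. If $K\ge3$, including the labels $0,e_1,e_2$ meets the requirement without repetition.

For each $k<K$, apply Lemma A.5 to the partition given by the $k$-th label coordinate. This yields a contest $(a_k,c_k)$. In the game whose payoffs are the sums of these contest payoffs, the product of the equilibria is a regular PNE. Providers with different labels use different strategies.

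For $\theta=(x^1,\dots,x^{K-1})$, put $Z(\theta)=\frac{N^2}{N-1}\sum_kc_k(x^k)$. Define an HD-Game by
$$w_k=\varepsilon,\quad\ell_k=-\log a_k(x^k)+\varepsilon Z\quad(k<K),\qquad w_K=1-(K-1)\varepsilon,\quad\ell_K=\varepsilon Z.$$
Every $\bar\theta(q)$ lies in the unit cube. Its coordinates in block $k$ are strictly increasing functions of $q_k$ alone, so Assumption 4.1 holds. As $\varepsilon\to0$,
$$\frac{u_n-w_K/N}\varepsilon\longrightarrow\sum_{k<K}\Big(\frac{a_k(x_n^k)}{\sum_ma_k(x_m^k)}-c_k(x_n^k)\Big)+\frac1{N^2}\sum_{m\ne n}Z(\hat\theta_m)$$
in $C^2$ on compact sets. The last term does not depend on provider $n$'s strategy. Prop. 4.3 therefore gives the required PNE for small $\varepsilon$.

Finally, fill any unused dimensions by adding the same term $|y|^2$ to all losses. Every provider strictly prefers $y=0$. The Jacobian gains only negative diagonal entries, so regularity is preserved. ∎

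## B Important Lemmas

**Lemma B.1 (Gaussian quadrature).** Let $\nu$ have a positive density on $(0,\infty)$ and finite moments up to order $2d$. There are distinct nodes $\lambda_1,\dots,\lambda_d>0$ and weights $\nu_i>0$ such that $\int f\,d\nu=\sum_i\nu_if(\lambda_i)$ for every polynomial $f$ of degree at most $2d-1$.

**Lemma B.2 (Curve selection; Łojasiewicz, 1965).** Every neighborhood of a non-isolated zero of a real-analytic function contains a nonconstant analytic arc of zeros.

**Lemma B.3 (Ax, 1971).** Let $f_1,\dots,f_r$, with $r\ge1$, be real-analytic functions on an interval whose derivatives are linearly independent over $\mathbb Q$. Then $\mathbb R(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.

**Lemma B.4 (Bihomogeneous Bézout bound; Morgan and Sommese, 1987).** Consider $n_1+n_2$ polynomial equations on $\mathbb C^{n_1}\times\mathbb C^{n_2}$, each of degree at most $d_i\ge1$ in the $i$-th group of variables. They have at most $\binom{n_1+n_2}{n_1}d_1^{n_1}d_2^{n_2}$ isolated solutions.
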